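# Prior Knowledge Without Names: The Query Complexity of Path Finding from an Anonymous Knowledge Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of test-time augmentation of Blum, Hsu, Rashtchian and Saless, an algorithm knows a random $\eta$-fraction of the edges of a random graph of average degree $d$, and a constant number of retrievals then connects any two vertices. This requires the prior and the retriever to use the same vertex names. We ask what the prior is worth when they do not. If $\eta$ is below Otter's constant $\alpha\approx0.338$, it is worth nothing: finding a path takes $\Theta(\sqrt n/d)$ neighborhood queries, as it does with no prior. Above $\alpha$, the complexity is
$$d^{\,\Theta(\log^* d\,+\,(\eta-\alpha)^{-1/2})}$$
until this reaches $n^{1/2-o(1)}/d$. The formula holds for $\eta$ bounded away from $1$ and outside a vanishing window at $\alpha$. In particular, polylogarithmically many queries do not suffice for any fixed $\eta<1$. The lower bounds hold for adaptive algorithms that read the whole prior for free, have unlimited computation, and may guess edges.

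## 1 Introduction

To combine stored knowledge with retrieval, a language model must recognize which known entity a retrieved fact is about. Blum, Hsu, Rashtchian and Saless [3] model this combination as path finding. The algorithm holds a subgraph $G$ of a true graph $G^*$ and may request random neighbors in $G^*$. Suppose $G^*$ is an Erdős–Rényi graph of average degree $d>C_0\log n$, and $G$ keeps each edge with probability $\eta>1/\log n$. They show that $O(1)$ expected queries then find an $s$–$t$ path. Recognition is free in their model, because the two graphs share a vertex set.

We ask how much of this benefit comes from the structure of the prior, and how much from the shared names.

### 1.1 A Framework for Anonymous Priors

We keep the distribution of $(G,G^*)$ and the task, but randomly rename every vertex of $G$ except $s$ and $t$. The algorithm can still plan a route in its prior. To output that route, it must find the corresponding vertices of $G^*$.

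In principle no information is lost. Once $\eta d\ge\log n+\omega(1)$, the two graphs together determine the renaming [7]. The question is how much of $G^*$ must be retrieved before the prior becomes usable.

### 1.2 Main Results

We count *probes*, each of which returns all neighbors of one vertex. Let $\log^*$ be the iterated logarithm, and for $\eta>\alpha$ put
$$R=\log^*d+(\eta-\alpha)^{-1/2}.$$

| Prior | Retention | Probes | Reference |
|---|---|---|---|
| None | | $\Theta(\sqrt n/d)$ | [2] |
| Named | $\eta>1/\log n$ | $O(1)$ | [3] |
| Anonymous | fixed $\eta<\alpha$ | $\Theta(\sqrt n/d)$ | Thm. 3.1 |
| Anonymous | $\eta=\alpha$ | $\Omega(n^{1/14}/d)$ | Thm. 3.1 |
| Anonymous | $\alpha+(\log d)^{-1/6}\le\eta\le1-\Omega(1)$ | $\min\{d^{\Theta(R)},\,n^{1/2-o(1)}/d\}$ | Thms. 3.2, 4.1 |

The last row has three consequences.

- For polylogarithmic $d$ and fixed $\eta\in(\alpha,1)$, the complexity is $(\log n)^{\Theta(\log^*n)}$. This holds for the retrieval oracle of [3] as well as for probes.
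- As $\eta$ decreases to $\alpha$, the exponent diverges like $(\eta-\alpha)^{-1/2}$.
- For $d=n^{\Omega(1)}$, an anonymous copy of 99.9% of the edges saves at most a factor $n^{o(1)}$ in probes.

### 1.3 Related Work

Alon, Grønlund, Jørgensen and Larsen [2] prove the lower bound with no prior, and [3] adapts it to priors with small components. Both arguments use the fact that unexplored edges remain independent. That fails here, because the prior constrains every part of $G^*$.

Recovering the renaming from both full graphs is the *graph alignment* problem. Otter's constant appears there in the algorithm of Mao, Wu, Xu and Yu [16]. Ganassali, Massoulié and Semerjian [11] show that it is the large-degree threshold for detecting correlation between two trees. Maier and Massoulié [15] extend this to asymmetric pairs such as a graph and its subgraph. Cheng, Wang and Ying [5] obtain near-quadratic alignment algorithms above the threshold. Below it, the known hardness results concern tree tests [11, 15] or low-degree polynomials [8], or assume a low-degree conjecture [14]. They do not cover an algorithm that steers a deep exploration using the entire prior.

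Our upper bound builds on the orthogonal tree functions and level-by-level amplification of [11], and on the dangling-tree test of [10]. We replace fourth-moment amplification by a truncation that gains one exponential per level.

Our main contribution is the pair of lower bounds. They start from the standard expansion of the likelihood ratio in signed subgraph counts, as in [8]. In the spirit of Schramm and Steif [18], we then bound the Fourier coefficients of a query algorithm. One bound uses the polynomial method of Aaronson and Shi [1] with an interpolation inequality of Chen, Garza-Vargas and van Handel [4]. The other uses a form of global hypercontractivity [12].

## 2 Preliminaries

Throughout, $d=np$ satisfies $C_0\log n\le d\le n^{1/3}$ for a large constant $C_0$, and $n\to\infty$. The letters $c,C$ denote positive constants that may change between occurrences. We write $(N)_j=N(N-1)\cdots(N-j+1)$.

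### 2.1 Priors and Queries

**Definition 2.1 (Anonymous Prior).** Fix distinct $s,t\in[n]$. Let $G^*\sim\mathcal G(n,p)$, and let $G$ keep each edge of $G^*$ independently with probability $\eta$. The algorithm receives $H=\pi(G)$, where $\pi$ is a hidden uniform permutation fixing $s$ and $t$. It succeeds if it outputs an $s$–$t$ path of $G^*$.

**Definition 2.2 (Probe).** A probe of $a$ returns $N_{G^*}(a)$.

One probe simulates a call to the random-neighbor retrieval oracle or to the edge verifier of [3]. Conversely, all degrees are at most $2d$ with high probability, and then $\lceil8d\log n\rceil$ retrievals simulate a probe with error $O(n^{-3})$.

With no prior, $q=C\sqrt n/d$ probes from each end suffice. Breadth-first search from $s$ leaves at least $qd/2$ discovered but unprobed vertices with high probability. The search from $t$ misses them with probability at most $e^{-pq^2d/2}+o(1)=e^{-C^2/2}+o(1)$.

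### 2.2 Counting Rooted Trees

Let $|T|$ be the number of edges of an unlabeled rooted tree $T$. Put $\Phi(x)=\sum_Tx^{|T|}$, and let $\Phi_h$ be the same sum over trees of height at most $h$. Otter [17] showed that $\Phi$ has radius of convergence $\alpha=0.3383\ldots$ and that $\alpha\Phi(\alpha)=1$. A tree is a multiset of branches, so
$$\Phi_0=1,\qquad \Phi_{h+1}(x)=\exp\Big(\sum_{i\ge1}x^i\Phi_h(x^i)/i\Big).\tag{1}$$

**Lemma 2.3.** *Let $x=\alpha+\delta<1$ with $\delta>0$.*

*(a) $\Phi_h(x)\le6$ for $h\le c\delta^{-1/2}$.*

*(b) For every $\Lambda\ge1$ there is $C_\Lambda$ such that $\sum x^{|T|}\ge\Lambda$, where the sum is over trees of height at most $C_\Lambda\delta^{-1/2}$ with at most $C_\Lambda\delta^{-3/2}$ edges.*

*(c) If $x\le1-\gamma$, then $\log^*\Phi_h(x)\le h+O_\gamma(1)$.*

The recursion stalls for about $\delta^{-1/2}$ steps, a scale familiar from the height of random trees [9], and then grows like a tower. These two stages give the two terms of $R$. All proofs are in Appendix A.

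## 3 Lower Bounds

Both theorems concern arbitrary randomized algorithms that make at most $q\ge1$ probes.

**Theorem 3.1.** *If $\eta<\alpha$ is fixed and $q=o(\sqrt n/d)$, the success probability is $o(1)$. The same holds if $\eta=\alpha$ and $q=o(n^{1/14}/d)$.*

**Theorem 3.2.** *There is an absolute $c>0$ such that the following holds for every fixed $\gamma>0$. If $\alpha+(\log d)^{-1/6}\le\eta\le1-\gamma$ and $q\le\min\{d^{cR},\,n^{1/2-\gamma}/d\}$, the success probability is $o(1)$.*

**Clean Runs.** Assume no probe is repeated. With each probe, the algorithm *names* the probed vertex and may name one more. A vertex is *seen* if it is $s$ or $t$, has been named, or has appeared in an answer. A pair is *exposed* if it contains a probed vertex. Put
$$m=\lceil4qd\rceil,\qquad\theta=m^2/n.$$
A run is *clean* if every newly revealed edge leads to a previously unseen vertex and at most $m$ vertices are seen. The revealed edges then form a forest with $s$ and $t$ in different trees.

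After a clean run, a valid output path must use an unexposed pair. We make the algorithm finish by naming such a pair, if its output has one, and probing one endpoint. We include this probe in $q$. Now *success implies that the run is not clean*.

**Patterns.** A *pattern* is a graph $K$ with two roots $s,t$ and no isolated non-root vertex, up to isomorphisms fixing each root. We write:

- $k$ for its number of edges;
- $v$ for its number of non-root vertices;
- $u$ for its number of components containing no root;
- $r=k-v+u$.

A largest subforest with $s,t$ in different trees has $k-r$ edges. Let $\mathcal K_{k,r,u}$ be the set of patterns with these parameters.

Let $A$ be the adjacency matrix of $\mathcal G(n,p)$. Summing over injections $\varphi:V(K)\to[n]$ that fix the roots, define
$$X_K=\sum_\varphi\prod_{e\in K}(A_{\varphi(e)}-p),\qquad\text{so that}\qquad\|X_K\|_2^2=\operatorname{aut}(K)\,(n-2)_v\,(p(1-p))^k.\tag{2}$$
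The functions $\phi_K=X_K/\|X_K\|_2$ are orthonormal.

Let $f(A)$ indicate that a given deterministic $q$-probe algorithm has a clean run, and put $\hat f(K)=\mathbb E[f\phi_K]$. For a class $\mathcal K$ of patterns define
$$Z(\mathcal K)=\sum_{K\in\mathcal K}\eta^{k(K)},\qquad W(\mathcal K)=\sup_f\sum_{K\in\mathcal K}\hat f(K)^2.$$
The next three lemmas assume $\theta=o(1)$.

**Lemma 3.3.** *Every class of nonempty patterns has $W\le\theta$. For any partition of the patterns with $1\le k\le7m$ into classes, the success probability is at most*
$$o(1)+\sum_{\mathcal K}\sqrt{Z(\mathcal K)W(\mathcal K)}.$$

Forests have bounded total $Z$ when $\eta\le\alpha$. Patterns with cycles are superexponentially numerous, and the next lemma controls them. Its proof runs the same algorithm on graphs of other sizes $N$ and interpolates in $1/N$.

**Lemma 3.4.** *For $1\le k\le7m$,*
$$\frac{(8k^2)^r}{r!}\,W(\mathcal K_{k,r,u})\le C\,\theta^{\max(1,r+u)/4}\exp(C\theta^{1/12}k).$$

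**Skeletons.** Above $\alpha$, even trees are too numerous. However, an algorithm sees only a tiny fraction of the long paths leaving a vertex, so it correlates weakly with patterns that contain many long paths.

Fix an integer $\ell\ge1$. Repeatedly delete non-root vertices of degree one from $K$, and call what remains the *core*. The deleted vertices form trees hanging from it. While a hanging tree has height at least $\ell$, add to the retained graph a path of $\ell$ edges descending from that tree's root. The result is the *skeleton* $B$, and we write $b$ for its number of edges. Thus $K$ is $B$ with a tree of height less than $\ell$ attached at each vertex.

**Lemma 3.5.** *If $4m\le d^{\ell/8}$, $1\le k\le7m$ and $0<\epsilon<1$, then*
$$|\hat f(K)|\le C^k\max\big\{d^{-\epsilon^4k/2},\ n^{r+u}d^{-b/8+\epsilon^2\ell k}\big\}.$$

## 4 Upper Bounds: Linking Entities by Their Neighborhoods

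**Theorem 4.1.** *If $\eta\ge\alpha+(\log d)^{-1/6}$, an algorithm finds an $s$–$t$ path with high probability using $d^{O(R)}$ probes, or $d^{O(R)}$ retrieval queries. It outputs only edges that it has retrieved.*

The algorithm recognizes vertices by comparing trees. Let $\zeta$ be a Poisson$(d)$ Galton–Watson tree cut at depth $h$. Keep each edge with probability $\eta$, and let $\xi$ be the component of the root. Let $P_h$ be the law of $(\xi,\zeta)$ as unlabeled rooted trees, and let $Q_h=\mu_h\otimes\nu_h$ be the product of its marginals.

**Definition 4.2 ($\beta$-Test).** A $\beta$-test at depth $h$ is a set $S$ of pairs of trees with $P_h(S)\ge0.9$ and $Q_h(S)\le\beta$.

**Lemma 4.3.** *Under the hypothesis of Theorem 4.1, there is an $e^{-cd}$-test at some depth $h\le\log^*d+O((\eta-\alpha)^{-1/2})$, with $c$ absolute.*

Fix this test $S$. For an edge $aa'$ of a graph, the *branch* $a\to a'$ is the induced ball of radius $h$ around $a'$ after deleting $a$. We *link* a vertex $a$ of $G^*$ to a vertex $z$ of $H$ if there are distinct neighbors $a_1,\dots,a_5$ of $a$ and distinct neighbors $z_1,\dots,z_5$ of $z$ with $(z\to z_i,\ a\to a_i)\in S$ for every $i$.

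**Lemma 4.4.** *Suppose also that $d^{C_1R}\le n$ for a large constant $C_1$. With high probability, every vertex $a$ is linked to $\pi(a)$ and to no other vertex.*

> **Algorithm 1 (Link and Walk).**
> 1. Compute a shortest path $s=z_0,\dots,z_j=t$ in $H$. Set $a_0=s$.
> 2. For $i=1,\dots,j$, probe every vertex within distance $h+2$ of $a_{i-1}$, and let $a_i$ be the neighbor of $a_{i-1}$ linked to $z_i$.
> 3. Output $a_0,\dots,a_j$.

## 5 Conclusion

With shared names, a prior becomes useful once it has a giant component. Without them, it must contain a constant fraction of all true edges, and for polylogarithmic degree the critical fraction is Otter's constant. Even then, using the prior costs as much as exploring a ball of radius $\Theta(R)$.

**Limitations.** We determine the exponent above $\alpha$ only up to a constant factor. We do not have matching bounds for $0\le\eta-\alpha<(\log d)^{-1/6}$ or for $\eta\to1$. We count queries rather than running time. Complete anonymity is also an extreme case, since real systems have partial information about names.

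## A Appendix

### A.1 Proof of Lemma 2.3

For (a) and (b) we may assume that $\delta$ is below a small absolute constant, by shrinking $c$ in (a) and decreasing $x$ in (b). Put $y_h=x\Phi_h(x)$. By (1),
$$y_{h+1}=e^{y_h+E_h(x)},\qquad E_h(x)=\log x+\sum_{i\ge2}x^i\Phi_h(x^i)/i.$$
The function $E_h$ increases with $h$, and $2\le E_h'\le C$ on $[\alpha,1/2]$. Since $\alpha\Phi(\alpha)=1$, we have $E_\infty(\alpha)=-1$. A tree of height more than $h$ has more than $h$ edges, so $E_\infty(\alpha)-E_h(\alpha)\le\alpha^h$. With $h_1=\lceil\log(1/\delta)\rceil$, this gives
$$y_{h+1}\le e^{y_h-1+C\delta}\quad(h\ge0),\qquad y_{h+1}\ge e^{y_h-1+\delta}\quad(h\ge h_1).$$

**(a)** By induction, the first inequality gives $y_h\le1+(C+4)\delta h$ as long as this is at most $1+\sqrt\delta$. In that range $\Phi_h(x)\le2/\alpha<6$.

**(b)** Put $\Delta_j=y_{j+1}-y_j$ and $z_j=y_j-1+\delta\ge-1$. For $j\ge h_1$, the second inequality gives $\Delta_j\ge\delta+z_j^2/3$. The sequence therefore spends $O(\delta^{-1/2})$ steps with $|z_j|\le\sqrt\delta$, and $O(1+2^{-i}\delta^{-1/2})$ steps with $|z_j|\in[2^i\sqrt\delta,2^{i+1}\sqrt\delta]$. So the first $h$ with $y_h\ge2\Lambda$ is $O_\Lambda(\delta^{-1/2})$, and $y_h=O_\Lambda(1)$.

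It remains to bound the sizes. Let $s_j=xy_j'(x)/y_j(x)$. This is the mean number of vertices of a tree of height at most $j$ under the weights $x^{|T|}$. Differentiating the recursion gives $s_{j+1}\le y_js_j+C$.

Also $y_{j+1}/y_j\ge e^{\Delta_{j-1}}$, so $\Delta_j\ge y_j\Delta_{j-1}$. For $h_1<i\le j<h$ we obtain
$$y_i\cdots y_j\le\Delta_j/\Delta_{i-1}=O_\Lambda(1/\delta).$$
Factors with index at most $h_1$ are at most $1+\sqrt\delta$, so together they contribute $O(1)$. Hence $s_h=O_\Lambda(h/\delta)=O_\Lambda(\delta^{-3/2})$. By Markov's inequality, trees with at most $2s_h$ vertices carry at least half of $\Phi_h(x)\ge2\Lambda$.

**(c)** With $a=\max\{1,\log(1/\gamma)\}$, equation (1) gives $\Phi_{h+1}\le e^{a\Phi_h}$. Since $2a\le e^a$, it follows that $2a\Phi_{h+1}\le e^{2a\Phi_h}$. Iterating proves (c). ∎

### A.2 Proof of Lemma 3.3

In $\mathcal G(n,p)$, each probe of a so far clean run reveals a new edge to a seen vertex with probability at most $mp$. The number of discovered vertices is dominated by $\operatorname{Bin}(qn,p)$, which exceeds $3qd$ with probability at most $e^{-qd}$. Thus $1-\mathbb Ef\le qmp+e^{-qd}\le\theta$. Bessel's inequality gives $W\le\sup_f\operatorname{Var}f\le\theta$.

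Fix the algorithm's coins. For each $H$ it becomes a deterministic probing algorithm, with clean-run indicator $f_H$. The likelihood ratio of $(H,A)$ against the product of its marginals is
$$L=\mathbb E_\pi\prod_e(1+z_e),\qquad z_e=\frac{(H_{\pi(e)}-\eta p)(A_e-p)}{p(1-\eta p)}.$$
Expand the product and group edge sets by pattern. This gives $L=\sum_kL_k$, where
$$L_k=\rho^k\sum_{K:\,k(K)=k}\phi'_K(H)\phi_K(A),\qquad\rho^2=\frac{\eta(1-p)}{1-\eta p}\le\eta,$$
and $\phi'_K$ is the analogue of $\phi_K$ for $\mathcal G(n,\eta p)$.

We next discard large $k$. Fix $H$ of maximum degree at most $2d$, which excludes probability $o(1)$, and fix a clean transcript $\tau$. Under $\mathcal G(n,p)$ conditioned on $\tau$, the unexposed $z_e$ are independent and centered for each $\pi$. Hence
$$\sum_{k>7m}\big|\mathbb E_A[L_k\mid\tau]\big|\le2^{-7m}\,\mathbb E_\pi\prod_{e\text{ exposed}}(1+2|z_e|).$$
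There are three kinds of factors.

- At most $2dq$ exposed non-edges have $H_{\pi(e)}=1$. Each contributes $3$.
- The other exposed non-edges number at most $qn$. Each contributes at most $1+4p$.
- A forest edge contributes at most $3+2H_{\pi(e)}/p$. Reveal $\pi$ along the forest, parents first. Each such factor has conditional mean at most $3+\frac2p\cdot\frac{2d}{n-m}\le11$.

The tail is therefore at most $2^{-7m}3^{2dq}e^{4dq}11^m\le2^{-m}$. Under the true joint law, the probability that the run is not clean is thus at most
$$\theta+o(1)+\mathbb E_H\sum_{K:\,1\le k\le7m}\rho^k\,|\phi'_K(H)|\,|\hat f_H(K)|.$$
Apply Cauchy–Schwarz to each class, using $\mathbb E\,\phi'_K(H)^2=1$. ∎

### A.3 Proof of Lemma 3.4

We use two facts about a real polynomial $g$ of degree at most $D$.

- **Interpolation** [4, Proposition 3.1]. There is an absolute $C_*$ such that, for every integer $N_0\ge C_*D$,
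$$\sup_{[0,\,1/(C_*N_0)]}|g|\le C_*\sup_{N\in\mathbb N,\ N\ge N_0}|g(1/N)|.$$
- **V. Markov's inequality.** On $[0,a]$ we have $\|g^{(j)}\|_\infty\le(2D^2/a)^j\|g\|_\infty/j!$.

The case $r=u=0$ follows from $W\le\theta$, so assume $r+u\ge1$. Fix an algorithm and put $N_0=\lceil m\sqrt n/k\rceil$. Since $k\le7m=o(\sqrt n)$, we have $\max\{2m,3C_*k\}\le N_0\le n/C_*$.

**Changing the number of vertices.** For $N\ge N_0$, run the algorithm on $\mathcal G(N,d/N)$ as follows. Give newly discovered vertices uniformly random unused names from $[n]$. Assign each newly named vertex to an unseen vertex of the graph. Stop if the run ceases to be clean.

Consider a clean transcript $\tau$. Suppose $w_i$ vertices are seen just before the $i$th answer, and that answer contains $x_i$ new vertices. The probability of $\tau$ is
$$\mathbb P_N(\tau)=\prod_i\binom{N-w_i}{x_i}\binom{n-w_i}{x_i}^{-1}(d/N)^{x_i}(1-d/N)^{N-i-x_i}.$$
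For $N=n$ this is its probability in the original run. Up to a factor independent of $N$, it equals
$$\prod_i\frac{(N-w_i)_{x_i}}{N^{x_i}}\,e^d(1-d/N)^{N-i-x_i}=e^{O(m^2/N)}.$$
Here we used that $\sum_ix_i$, $qd$, and $i+x_i\le w_i+x_i$ are all at most $m$. Since $m^2/N_0\le k\sqrt\theta$,
$$\mathbb P_n(\tau)\le e^{Ck\sqrt\theta}\,\mathbb P_N(\tau).\tag{3}$$

**Conditional expectations are polynomials.** Define $X_K$ on $\mathcal G(N,d/N)$ as in (2). We claim that $\mathbb E_N[X_K\mid\tau]=P_{K,\tau}(1/N)$ for a polynomial $P_{K,\tau}(z)$ of degree at most $k$ that is divisible by $z^r$.

Only injections mapping every edge to an exposed pair contribute. Group them by their restriction to the preimage of the $w$ seen vertices. Suppose a group sends $a$ vertices to unseen positions and $j$ edges to forest edges. With $z=1/N$, it contributes
$$(N-w)_a\,(1-dz)^j(-dz)^{k-j}.$$
The powers of $z$ in this expression lie between $k-j-a$ and $k$.

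Each of the $a$ vertices has a neighbor in $K$, and all its neighbors map to probed vertices. Choose one edge at each of them. Together with the $j$ edges, these form a subforest of $K$ with $s,t$ in different trees. Hence $j+a\le k-r$, which proves the claim.

**Interpolation.** Let $(c_K)$ be a unit vector indexed by $\mathcal K_{k,r,u}$. Define
$$Y(z)=\sum_{\tau\text{ clean}}\mathbb P_n(\tau)\sum_K\frac{c_KP_{K,\tau}(z)}{\sqrt{\operatorname{aut}(K)d^k}},\qquad g(z)=z^{u-r}Y(z)^2.$$
Then $g$ is a polynomial of degree at most $3k$, divisible by $z^{r+u}$.

Apply Cauchy–Schwarz, (3), conditional Jensen, and orthogonality with (2), in that order. For $N\ge N_0$ this gives $Y(1/N)^2\le e^{Ck\sqrt\theta}N^{v-k}$. Since $v-k=u-r$, we get $g(1/N)\le e^{Ck\sqrt\theta}$.

The two polynomial facts and Taylor's theorem at $0$ now give
$$g(1/n)\le Ce^{Ck\sqrt\theta}\,\frac{(Ck^2N_0/n)^{r+u}}{((r+u)!)^2}\le Ce^{Ck\sqrt\theta}\,\frac{(Ck\sqrt\theta)^{r+u}}{(r!\,u!)^2}.$$
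By (2),
$$\Big(\sum_Kc_K\hat f(K)\Big)^2=\frac{n^v\,g(1/n)}{(n-2)_v(1-p)^k}\le e^{Ck\sqrt\theta}g(1/n).$$
Maximizing over $(c_K)$ and $f$, the left side of the lemma is at most
$$Ce^{Ck\sqrt\theta}\,\theta^{(r+u)/4}\,\frac{(C\theta^{1/4}k^3)^r}{(r!)^3}\,\frac{(C\theta^{1/4}k)^u}{u!}.$$
Finish with $y^r/(r!)^3\le e^{3y^{1/3}}$ and $y^u/u!\le e^y$. ∎

### A.4 Proof of Lemma 3.5

Put $\chi_e=(A_e-p)/\sqrt{p(1-p)}$ and $\chi_S=\prod_{e\in S}\chi_e$. Then $\phi_K$ is the normalized sum of $\chi_S$ over the copies $S$ of $K$. Call a vertex of $K$ a *hub* if its degree exceeds $D=d^{1+\epsilon^2}$. Let $j$ be the number of edges touching hubs.

**Case 1: $j\ge\epsilon^2k$.** There are $a\le2j/D$ hubs. Group the copies by their set $J$ of hub edges, and write $\phi_K=\sum_J\chi_Jg_J$. Each $g_J$ is independent of $\chi_J$, and $\sum_J\|g_J\|_2^2=1$. There are at most $n^a\binom{an}j$ sets $J$, and $\mathbb E|\chi_e|\le2\sqrt p$. By Cauchy–Schwarz,
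$$\hat f(K)^2\le\|\phi_K\|_1^2\le(4p)^jn^a\binom{an}j\le n^{2j/D}(8ed/D)^j\le C^kd^{-\epsilon^4k}.$$
The last step uses $D\ge\log n$.

**Case 2: $j<\epsilon^2k$.** Write $X_K=\sum_\psi\bar A_\psi Y_\psi$, where $\psi$ ranges over root-fixing injections of the skeleton. Here $\bar A_\psi=\prod_{e\in B}(A_{\psi(e)}-p)$, and $Y_\psi$ sums the product over the remaining edges across all injective extensions of $\psi$. The variables $\bar A_\psi$ and $Y_\psi$ are independent. The norms of $Y=Y_\psi$ do not depend on $\psi$.

Let $I_\psi$ indicate that the run is clean and every pair of $\psi(B)$ is exposed. If some pair of $\psi(B)$ is unexposed, then $\bar A_\psi Y_\psi$ has mean zero given the transcript. Hölder's inequality therefore gives
$$|\mathbb E[fX_K]|\le\sum_\psi\mathbb E\big[I_\psi|\bar A_\psi||Y_\psi|\big]\le\Big(\mathbb E\sum_\psi I_\psi|\bar A_\psi|\Big)^{3/4}\Big(\sum_\psi\mathbb E|\bar A_\psi|\Big)^{1/4}\|Y\|_4.\tag{4}$$
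The skeleton has $b-r+u$ non-root vertices, and the terms $\bar A_\psi Y_\psi$ have nonnegative inner products. Hence
$$\sum_\psi\mathbb E|\bar A_\psi|\le2^bd^bn^{u-r},\qquad\|X_K\|_2^2\ge C^{-k}d^bn^{u-r}\|Y\|_2^2.\tag{5}$$

**Exposed skeletons.** Fix a clean transcript. Give forest edges weight $1$, other exposed pairs weight $p$, and unexposed pairs weight $0$. Weights multiply along paths. We claim that the simple paths from any given vertex have total weight at most $4m$.

Call a *jump* either an exposed non-edge between seen vertices, or two steps through an unseen vertex. In the second case both ends are probed. All directed jumps together weigh at most $2qmp+q^2np^2\le\theta\le1/2$.

Between jumps, a path follows the unique route in the forest. A path from a given seen vertex is therefore determined by its sequence of jumps and its ending. The ending is either a seen vertex, with at most $m$ choices, or a step to an unseen vertex, with total weight at most $qd$. This gives total weight at most $2(m+qd)\le3m$. From an unseen vertex, the first step has total weight at most $qp\le1$. The claim follows.

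Now delete $r$ edges of the core to obtain a spanning forest, rooted at $s$, $t$ and $u$ further vertices. Every other leaf of this forest is an endpoint of a deleted edge, so the forest is a union of at most $2r$ descending paths. The skeleton adds at most $b/\ell$ further paths. Place the $u$ extra roots, and then place the paths one at a time. Since $(4m)^2\le n$,
$$\sum_\psi I_\psi|\bar A_\psi|\le n^u(4m)^{2r+b/\ell}\le n^{r+u}d^{b/8}.\tag{6}$$

**The fourth moment.** For a single coordinate, $(\mathbb E\chi^3)^2\le\mathbb E\chi^4\le2/p$. Expanding and using $2xy\le x^2+y^2$ gives, for all reals $g,h,g',h'$,
$$\mathbb E\,(g+\chi h)^2(g'+\chi h')^2\le g^2g'^2+4g^2h'^2+4h^2g'^2+16p^{-1}h^2h'^2.$$
Induction on the coordinates yields, for any functions $Y,Y'$,
$$\mathbb E[Y^2Y'^2]\le\sum_{S,S'}\hat Y(S)^2\,\hat Y'(S')^2\,4^{|S|+|S'|}p^{-|S\cap S'|}.$$
In our case this reads $\|Y\|_4^4\le16^k\|Y\|_2^4\,\mathbb E\,p^{-|S\cap S'|}$. Here $S,S'$ are the images of the hanging trees under two independent uniform extensions of $\psi$.

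Fix $S'$. Put $\omega_e=1/(kp)$ on its hub edges, $\omega_e=1/p$ on its other edges, and $\omega_e=1$ elsewhere. Then $p^{-|S\cap S'|}\le k^j\prod_{e\in S}\omega_e$.

Reveal $S$ parents first. Each new vertex is uniform over at least $n/2$ positions. Its parent meets at most $D$ non-hub edges and at most $k$ hub edges of $S'$. So each factor has conditional mean at most $1+2(D+1)/d\le4d^{\epsilon^2}$. Since $k\le7m\le d^\ell$ and $j<\epsilon^2k$,
$$\|Y\|_4\le C^kd^{\epsilon^2\ell k}\|Y\|_2.\tag{7}$$
Substituting (5)–(7) in (4) and dividing by $\|X_K\|_2$ gives
$$|\hat f(K)|\le C^k(n^{r+u}d^{b/8})^{3/4}(d^bn^{u-r})^{-1/4}d^{\epsilon^2\ell k}\le C^kn^{r+u}d^{-b/8+\epsilon^2\ell k}.\qquad∎$$

### A.5 Proof of Theorem 3.1

Patterns with $r=0$ have generating function $\Phi(x)^2\prod_T(1-x^{|T|})^{-1}$, where $T$ ranges over unrooted trees with at least one edge. This is finite at $x=\alpha$. Every pattern is such a forest plus $r$ edges, on at most $2k+2$ vertices. Therefore
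$$\sum_u|\mathcal K_{k,r,u}|\le C\alpha^{-k}(8k^2)^r/r!.\tag{8}$$
Apply Lemma 3.3 with the classes $\mathcal K_{k,r,u}$, then apply Lemma 3.4 and sum over $r,u$. The success probability is at most
$$o(1)+C\theta^{1/8}\sum_{k=1}^{7m}\Big(\frac\eta\alpha\,e^{C\theta^{1/12}}\Big)^{k/2}.$$
For fixed $\eta<\alpha$ and $\theta=o(1)$, the sum is bounded. For $\eta=\alpha$ and $m=o(n^{1/14})$, we have $m\theta^{1/12}=o(1)$, so the second term is $O(m\theta^{1/8})=o(1)$. ∎

### A.6 Proof of Theorem 3.2

Here $C$ may depend on $\gamma$. Put
$$\delta=\eta-\alpha,\qquad x=\eta+\gamma\delta,\qquad\epsilon=(\log d)^{-1/5},\qquad\ell=\lfloor c_1R\rfloor,$$
where $c_1$ is a small absolute constant. Note that $x\le1-\gamma/3$ and $x-\alpha\le2\delta$.

For large $n$ we have $\Phi_\ell(x)\le\log d$. This follows from Lemma 2.3(c) if $\log^*d\ge\delta^{-1/2}$, and from Lemma 2.3(a) otherwise. Take $c=c_1/10$ in the theorem. Then $4m\le d^{\ell/8}$ and $\theta\le n^{-\gamma}$ for large $n$. Moreover,
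$$\epsilon\ell\to0,\qquad\epsilon^4\log d\to\infty,\qquad\epsilon\log\log d+\theta^{1/12}=o(\delta).\tag{9}$$
We split the patterns of Lemma 3.3 into three groups. The first two are partitioned by $(k,r,u)$, and the third into singletons.

**Group 1: $r+u\ge24k/(\gamma\log n)$.** Here $\theta^{(r+u)/8}\le e^{-3k}$. By (8) and Lemma 3.4, each class has $ZW\le Ce^{-k}\theta^{(r+u)/8}$. The total contribution is $O(\theta^{1/16})$.

Every remaining pattern satisfies $n^{r+u}\le C^k$ and $u\le\epsilon k$. By (8) and $8k^2\le n$, at most $C^k$ of them have $k$ edges.

**Group 2: remaining patterns with $b<\epsilon k$.** The skeleton has at most $w=2\epsilon k+2$ vertices. The pattern is specified by:

- a rooted spanning forest of the skeleton, with at most $4^w$ choices;
- the hanging trees, with at most $x^{-k}\Phi_\ell(x)^w$ choices;
- the $r$ extra edges, with at most $(8k^2)^r/r!$ choices.

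Since $\eta/x\le e^{-\gamma\delta}$, Lemma 3.4 and (9) show that each class has
$$ZW\le Ce^{-\gamma\delta k}(4\log d)^{w}\,\theta^{\max(1,r+u)/4}e^{C\theta^{1/12}k}\le C(\log d)^2e^{-\gamma\delta k/2}\,\theta^{\max(1,r+u)/4}.$$
The total contribution is $O(\theta^{1/8}\delta^{-1}\log d)=o(1)$.

**Group 3: remaining patterns with $b\ge\epsilon k$.** Lemma 3.5 and (9) give $|\hat f(K)|\le(Cd^{-\epsilon^4/2})^k$. There are at most $C^k$ such patterns with $k$ edges, and $d^{\epsilon^4}\to\infty$. The total contribution is $o(1)$. ∎

### A.7 Proof of Lemma 4.3

Under $P_{h+1}$, the pairs of subtrees below retained root edges form a Poisson process $\Pi$ of intensity $\eta dP_h$. The other root subtrees of $\zeta$ form an independent Poisson process of intensity $(1-\eta)d\nu_h$. Let $M$ and $M'$ be the processes of root subtrees of $\xi$ and $\zeta$. Their intensities are $\eta d\mu_h$ and $d\nu_h$, and under $Q_{h+1}$ they are independent. Let $\tilde M,\tilde M'$ be the processes minus their intensities.

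We use two facts about multiple Poisson integrals $I_j$ [13, Chapter 12].

- **Isometry.** Integrals of different orders are orthogonal, and $\mathbb E[I_j(\otimes_if_i)I_j(\otimes_ig_i)]$ is the permanent of the matrix $(\langle f_i,g_{i'}\rangle)$.
- **Diagram formula.** $\mathbb E\,I_j(\otimes_if_i)^4$ is a sum over partitions of the $4j$ factors. Each block has size at least two and contains at most one factor from each of the four copies. A partition contributes the product, over its blocks, of the integral of the block's product.

For a kernel $\psi$, put $U_\psi=\iint\psi\,\mathrm d\tilde M\,\mathrm d\tilde M'$. Under $Q_{h+1}$, it has mean zero and variance $\eta d^2\,\mathbb E_{Q_h}\psi^2$. Under $P_{h+1}$, it is the diagonal sum $\sum_\Pi\psi$ plus a second-order integral against the combined process. So under $P_{h+1}$,
$$\mathbb EU_\psi=\eta d\,\mathbb E_{P_h}\psi,\qquad\operatorname{Var}U_\psi\le d\,\mathbb E_{P_h}\psi^2+2d^2\,\mathbb E_{Q_h}\psi^2.\tag{10}$$

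**A first test.** Following [11, 15], we define functions $g_T(\xi)$ and $g'_T(\zeta)$ indexed by rooted trees. For the one-vertex tree both equal $1$. If the root of $T$ has subtrees $T_1,\dots,T_j$, whose isomorphism types have multiplicities $n_1,n_2,\dots$, put
$$g_T=\frac{I_j^{M}(\otimes_ig_{T_i})}{\sqrt{(\eta d)^j\prod_in_i!}},\qquad g'_T=\frac{I_j^{M'}(\otimes_ig'_{T_i})}{\sqrt{d^j\prod_in_i!}}.$$
By the isometry and induction on height, each family is orthonormal and $\mathbb E_P[g_Tg'_{T'}]=\mathbf 1_{T=T'}\,\eta^{|T|/2}$.

The diagram formula has at most $(4j)^{4j}$ partitions, each with at most $2j$ blocks. Hölder's inequality on each block gives $\|g_T\|_4\le(4j)^j\prod_i\|g_{T_i}\|_4$. Hence $\|g_T\|_4\le(4k)^k$ whenever $|T|\le k$, and the same holds for $g'_T$.

Take the family of trees from Lemma 2.3(b) with $x=\eta$ and a large constant $\Lambda$. Their height is at most $h=O((\eta-\alpha)^{-1/2})$, and they have at most $k=O((\log d)^{1/4})$ edges. Summing over this family, put
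$$\psi=\sum_T\eta^{|T|/2}g_T\,g'_T,\qquad\Lambda'=\sum_T\eta^{|T|}\ge\Lambda.$$
Then $\mathbb E_{P_h}\psi=\mathbb E_{Q_h}\psi^2=\Lambda'$, and $\mathbb E_{P_h}\psi^2\le(4k)^{O(k)}=o(d)$. By (10) and Chebyshev's inequality, the test $U_\psi\ge\eta d\Lambda'/2$ has both errors $O(1/\Lambda)+o(1)$. So for any constant $\beta_0>0$, there is a $\beta_0$-test at depth $O((\eta-\alpha)^{-1/2})$.

**Amplification.** Let $S$ be a $\beta$-test at depth $h$, with $1/d\le\beta\le10^{-4}$. We construct an $e^{-c/\beta}$-test at depth $h+1$. Put
$$J(\zeta)=\int\mathbf 1_S(\xi,\zeta)\,\tilde M(\mathrm d\xi),\qquad L=1000d\beta,\qquad V=\int\min(J,L)\,\mathrm d\tilde M'.$$
The new test accepts if $\int J^2\,\mathrm d\nu_h\le L$ and $V\ge d/10$.

Under $Q_{h+1}$, condition on an $M$ with $\int J^2\,\mathrm d\nu_h\le L$. Since $e^z-1-z\le z^2$ for $z\le1$, we have $\mathbb Ee^{\lambda V}\le e^{d\lambda^2L}$ for $0\le\lambda\le1/L$. Taking $\lambda=1/(20L)$ bounds the acceptance probability by $e^{-d/(400L)}=e^{-c/\beta}$.

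Under $P_{h+1}$, we have $V\ge U_{\mathbf 1_S}-\sum_{\zeta\in M'}(J(\zeta)-L)_+$. So the test accepts unless one of three events occurs.

- The integral $\int J^2\,\mathrm d\nu_h$ exceeds $L$. Its mean is $\eta dQ_h(S)\le d\beta$, so this has probability at most $0.001$.
- We have $U_{\mathbf 1_S}<d/5$. By (10), its mean is at least $0.3d$ and its variance is at most $3d^2\beta$. So this has probability at most $0.03$.
- The subtracted sum exceeds $d/10$. Adding one point to the combined process changes $J$ by at most $1$, so the Mecke equation [13, Chapter 4] gives $\mathbb E\sum_{M'}J^2\le2d(d\beta+1)\le4d^2\beta$. Since $(J-L)_+\le J^2/(4L)$, this has probability at most $0.01$.

Thus the new test accepts with probability at least $0.9$.

Iterate with $\beta_{i+1}=\max\{1/d,e^{-c/\beta_i}\}$. If $\beta_0$ is a small enough constant, then $t_i=c/(2\beta_i)$ satisfies $t_0\ge1$ and $t_{i+1}\ge e^{t_i}$ until $\beta_{i+1}=1/d$. This takes at most $\log^*d$ steps. One more step gives an $e^{-cd}$-test. ∎

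### A.8 Proofs of Lemma 4.4 and Theorem 4.1

Linking does not use labels, so take $\pi$ to be the identity. With high probability, all degrees of $G^*$ are at most $2d$, and every ball of radius $3h+4$ contains at most one cycle. Indeed, two cycles in such a ball give a connected subgraph with $j=O(h)$ vertices and $j+1$ edges. The expected number of these is $d^{O(h)}/n=o(1)$.

**Comparison with trees.** From one or two roots, grow a simultaneous breadth-first forest to depth $h+1$, and mark the edges retained in $G$. On the degree event it has at most $w=2(2d)^{h+2}$ vertices. When $w'$ vertices have been found, the next vertex has $j$ children with probability
$$\binom{n-w'}jp^j(1-p)^{n-w'-j}\le e^{-d}\frac{d^j}{j!}\,e^{p(w'+j)}.$$
So each marked ordered forest with at most $w$ vertices has at most $e^{pw^2}\le2$ times its probability under independent marked Galton–Watson trees.

Call a neighbor of a root *spoiled* if it is joined to that root by a non-forest edge, or if its subtree contains an endpoint of a non-forest edge. Here we count only edges between vertices of the forest. Each endpoint of a non-forest edge spoils at most one (root, neighbor) pair. For an unspoiled neighbor, the branch in $G^*$ is its subtree, and the branch in $G$ is the retained root component of that subtree.

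**Correct links.** Take one root $a$. In the Galton–Watson model, count the children whose root edge is retained and whose pair of trees lies in $S$. This count is Poisson with mean at least $0.3d$, so it is at least seven except with probability $e^{-d/4}$. There is at most one non-forest edge, so five of these children are unspoiled. A union bound shows that every $a$ is linked to itself with high probability.

**False links.** Take two roots $a\ne z$. The graph induced on the forest's vertices either lies in a ball of radius $3h+4$, or has two components that each lie in a ball of radius $h+1$. In both cases it has at most two non-forest edges.

If $a$ is linked to $z$, one of the five pairs of neighbors therefore has no spoiled member. So the retained part of some subtree below $z$, paired with some subtree below $a$, lies in $S$. In the Galton–Watson model, the expected number of such pairs is at most $d^2e^{-cd}$. The union bound $2n^2d^2e^{-cd}=o(1)$ for large $C_0$ proves Lemma 4.4.

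**The algorithm.** With high probability, $G$ is connected and has diameter $O(\log n)$ [6]. If $d^{C_1R}>n$, probe every vertex. Otherwise, Lemma 4.4 shows that Algorithm 1 follows the preimage of the chosen path in $H$. It makes $O(\log n)\,(2d)^{h+3}=d^{O(R)}$ probes. Simulating them by retrieval queries multiplies the cost by $O(d\log n)$, which leaves it $d^{O(R)}$. ∎

## B Future Directions

For polylogarithmic $d$ and fixed $\eta\in(\alpha,1)$, Algorithm 1 makes $d^{\log^*d+O(1)}$ probes. We conjecture that the leading constant $1$ in this exponent is optimal. We also expect $\Omega(\sqrt n/d)$ probes to be necessary at $\eta=\alpha$.

A model between ours and that of [3] would reveal the names of a small random set of vertices. How many shared names are needed before a prior with $\eta<\alpha$ starts to help?
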